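# A Short Proof of Convergence for Semidefinite Approximations of Convex Envelopes

Claude

*Autonomous unpublished manuscript*

Laraki and Lasserre approximate the convex envelope of a rational function, with positive denominator on a compact basic semi-algebraic set $\mathbf D$, by a hierarchy of semidefinite programs. We give a short proof of their convergence theorem, under their assumption (Putinar's condition). Putinar's Positivstellensatz is not quoted: it is obtained by applying one elementary lemma $n+1$ times, where $n$ is the number of variables. The duality part of their theorem is false as printed. We give counterexamples, and prove it for relaxations of finite value when $\mathbf D$, and not only its convex hull, has nonempty interior.

## 1. Introduction

Let $f=p/q$ be a rational function on a compact basic semi-algebraic set $\mathbf D\subset\mathbb R^n$, with $q>0$ on $\mathbf D$. Let $\widehat f$ be its convex envelope and $\mathbf K$ the convex hull of $\mathbf D$. Using the moment relaxations of Lasserre [9], Laraki and Lasserre [8] construct convex functions $f_r$ whose values are given by semidefinite programs. Their main result [8, Theorem 3.2] says that $f_r\uparrow\widehat f$ under Putinar's condition, and that the dual programs produce subgradients of $f_r$. Its proof goes through a linear program over measures, the solvability of the dual of that program, and Putinar's Positivstellensatz [13]. Recent work on polyconvex envelopes by Fantuzzi et al. [4] also relies on Putinar's theorem.

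Most of the difficulty lies in that theorem, which has several proofs. Putinar [13] uses spectral theory. Jacobi [6] and Marshall [11] use Zorn's lemma and the structure of maximal quadratic modules; see also Laurent [10]. Schweighofer [15] and Averkov [1] reduce it to Pólya's theorem. Burgdorf, Scheiderer and Schweighofer [3] combine infinite-dimensional separation, the Krein–Milman theorem and the Taylor series of the square root.

**Contribution.** We prove the theorem of Laraki and Lasserre with none of these tools and none of the lemmas of [8]. Under Putinar's condition (Assumption 2.1), we show the following.

(a) The functions $f_r$ are convex and increase to $\widehat f$ on all of $\mathbb R^n$. The convergence is uniform on every compact subset of $\mathbf K$ on which $\widehat f$ is continuous.

(b) Suppose that $\mathbf D$ has nonempty interior, $x\in\operatorname{int}\mathbf K$ and $f_r(x)>-\infty$, which holds for all large $r$. Then the dual program is solvable with no duality gap, and its solutions give exactly the subgradients of $f_r$ at $x$.

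(c) In [8], the absence of a gap and dual solvability are asserted when only $\mathbf K$ has nonempty interior. Both can then fail at arbitrarily large orders $r$. Statement (b) does hold under this weaker hypothesis if the cone of certificates is replaced by its closure.

The simplification comes from Lemma 2.3: in a proper Archimedean quadratic module, a polynomial can be set equal to its best lower bound without making the module improper. Doing this for a given polynomial and then for $z_1,\dots,z_n$ produces a point of $\mathbf D$, and Putinar's theorem follows at once. Besides textbook convexity in finite dimension, we quote only the classical Krivine–Stengle theorem. It serves to obtain the Archimedean property, as in the earlier proofs, and is not needed if a ball constraint appears in the description of $\mathbf D$.

Several ingredients are borrowed. The computation in Lemma 2.3 is a variant of the descent step in Marshall's proof of Jacobi's theorem [11, §5.4]. There it is used after Zorn's lemma has supplied a first certificate. What appears to be new is that the same step, with an arbitrary multiplier, can be iterated and then does all the work. Lemma 2.2 is Wörmann's argument [2] (see also [1]), and Lemma 2.5 is due to Powers and Scheiderer [12]. Halaseh, Magron and Skomra [5] use such closedness results to prove dual attainment for moment problems with fixed mass and a ball constraint. Finally, our use of strict affine minorants is the argument given in [8] for $x\notin\mathbf K$, applied at every point.

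## 2. Notation and preliminary results

Write $\mathbb R[z]=\mathbb R[z_1,\dots,z_n]$. Let $\mathcal P_k$ be the space of polynomials of degree at most $k$, and $\Sigma$ the set of sums of squares. Throughout,
$$\mathbf D=\{x\in\mathbb R^n:\ g_j(x)\ge0,\ j=1,\dots,m\}$$
is nonempty and compact, the $g_j$ are nonzero polynomials, and $g_0=1$. Put
$$\mathcal M_r=\Big\{\sum_{j=0}^m\sigma_jg_j:\ \sigma_j\in\Sigma,\ \deg\sigma_jg_j\le2r\Big\},\qquad \mathcal M=\bigcup_r\mathcal M_r .$$

A *quadratic module* is a set $Q\subset\mathbb R[z]$ that contains $1$ and is closed under addition and under multiplication by squares. We write $a\le_Qb$ for $b-a\in Q$. The module is *proper* if $-1\notin Q$, that is, if it contains no negative constant. It is *Archimedean* if every polynomial $a$ satisfies $a\le_QN$ for some real $N$. The module $\mathcal M$ is proper, since its elements are nonnegative on $\mathbf D$.

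The following is Assumption 3.1 of [8].

**Assumption 2.1.** The set $\{u\ge0\}$ is compact for some $u\in\mathcal M$.

### 2.1. The Archimedean property

We use the Krivine–Stengle theorem [7, 16] in the following form. *Let $T$ be the smallest set that contains $\Sigma$ and given polynomials $u_1,\dots,u_k$ and is closed under sums and products. If a polynomial $\rho$ is positive on $\{u_1\ge0,\dots,u_k\ge0\}$, then $\tau\rho\in1+T$ for some $\tau\in T$.*

**Lemma 2.2.** *Under Assumption 2.1, $\mathcal M$ is Archimedean.*

**Proof.** Choose $R>0$ so that $\rho=R-\sum_iz_i^2$ is positive on $\{u\ge0\}$, and let $B=\Sigma+\rho\Sigma$. Consider the polynomials $a$ such that $a^2\le_Bc$ for some $c>0$. They include the constants and the $z_i$. If $a^2\le_Bc$ and $b^2\le_Bd$, then $(a+b)^2\le_B2c+2d$ and $a^2b^2\le_Bcb^2\le_Bcd$. So they include all polynomials.

Let $T=\Sigma+u\Sigma\subset\mathcal M$. By the Krivine–Stengle theorem, $w:=\tau\rho\in1+T$ for some $\tau\in T$. Since $w\rho=\tau\rho^2\in T$, we have $wB\subset T$. Hence for every $a$ there is $c>0$ with
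$$a^2\le_Twa^2\le_Tcw.\tag{1}$$
For $a=w$ this gives $2cw-c^2\le_Tw^2\le_Tcw$, so $w\le_Tc$. By (1), every square is therefore bounded above by a constant. So is every polynomial, because $2a\le_T1+a^2$. □

If some $g_j$ is a ball constraint $\rho$, then $B\subset\mathcal M$, and the first paragraph of the proof together with $2a\le_B1+a^2$ suffices.

### 2.2. Certificates of positivity

**Lemma 2.3.** *Let $Q$ be a proper Archimedean quadratic module and $h\in\mathbb R[z]$. Then $c=\sup\{t\in\mathbb R:h-t\in Q\}$ is finite, and $Q+(h-c)\mathbb R[z]$ is again a proper Archimedean quadratic module.*

**Proof.** The number $c$ is finite because $Q$ is proper and $h$ lies between two constants for $\le_Q$. Put $b=h-c$, so that $b+\varepsilon\in Q$ for every $\varepsilon>0$.

Only properness needs proof. If it fails, then $ab\le_Q-1$ for some polynomial $a$. Choose $N\ge1$ with $a^2b+2+2a^2\le_QN$, and let $t=1/N$. Since $(1+ta)^2\le_Q2+2a^2$,
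$$0\ \le_Q\ (1+ta)^2(b+t^2)\ =\ b+2t\,ab+t^2\big(a^2b+(1+ta)^2\big)\ \le_Q\ b-2t+t^2N\ =\ b-t .$$
Thus $h-(c+t)\in Q$, contrary to the definition of $c$. □

**Proposition 2.4** (Putinar). *Under Assumption 2.1, every polynomial $h$ that is positive on $\mathbf D$ belongs to $\mathcal M$.*

**Proof.** Starting from $\mathcal M$, apply Lemma 2.3 to $h,z_1,\dots,z_n$ in turn, each time in the module just obtained. This yields the number $c=\sup\{t:h-t\in\mathcal M\}$, a point $\xi\in\mathbb R^n$, and a proper quadratic module $Q\supset\mathcal M$ containing the ideal generated by $h-c,\ z_1-\xi_1,\dots,z_n-\xi_n$.

For $a\in Q$, the polynomial $a(\xi)-a$ lies in this ideal. So the constant $a(\xi)$ lies in $Q$, and $a(\xi)\ge0$. Taking $a=g_j$ gives $\xi\in\mathbf D$. Taking $a=c-h$ gives $c\ge h(\xi)>0$. Hence $h-t\in\mathcal M$ for some $t>0$, and $h\in\mathcal M$. □

The next lemma is needed only for duality.

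**Lemma 2.5.** *If $\mathbf D$ has nonempty interior, then $\mathcal M_r$ is closed in $\mathcal P_{2r}$.*

**Proof.** By diagonalizing Gram matrices, we can write each element of $\mathcal M_r$ as $\sum_j\sum_{k=1}^da_{jk}^2g_j$, with $d=\dim\mathcal P_r$ and $\deg a_{jk}^2g_j\le2r$. Each $g_j$ is positive almost everywhere on $\mathbf D$, so $a\mapsto(\int_{\mathbf D}a^2g_j\,dz)^{1/2}$ is a norm on $\mathcal P_r$. Along a convergent sequence in $\mathcal M_r$, the integrals over $\mathbf D$ are bounded. Hence all the $a_{jk}$ are bounded, and they converge along a subsequence. Their limits represent the limit of the sequence. □

## 3. Convex approximation of $\widehat f$ by semidefinite relaxations

### 3.1. The relaxations

Let $p,q\in\mathbb R[z]$ with $q>0$ on $\mathbf D$. Put $f=p/q$ on $\mathbf D$ and $f=+\infty$ elsewhere, and let $\widehat f$ be the greatest convex minorant of $f$. Since $f$ is continuous on the compact set $\mathbf D$, the function $\widehat f$ is closed and proper, with domain $\mathbf K=\operatorname{co}(\mathbf D)$. It is therefore the supremum of its affine minorants [14, Corollary 17.2.1 and Theorem 12.1]. Lowering these slightly, we get
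$$\widehat f(x)=\sup\{\ell(x):\ \ell\text{ affine},\ \ell<f\text{ on }\mathbf D\},\qquad x\in\mathbb R^n.\tag{2}$$

We consider orders $r$ with $2r\ge\max\{\deg p,\,1+\deg q,\,\deg g_1,\dots,\deg g_m\}$. Let $\mathcal M_r^*$ be the cone of linear forms on $\mathcal P_{2r}$ that are nonnegative on $\mathcal M_r$. Equivalently, their moment and localizing matrices are positive semidefinite. The programs (12) and (15) of [8] are
$$\mathbf Q_{rx}:\qquad f_r(x)=\inf\{L(p):\ L\in\mathcal M_r^*,\ L(q)=1,\ L(z_iq)=x_i,\ i=1,\dots,n\},$$
$$\mathbf Q^*_{rx}:\qquad \sup\{\ell(x):\ \ell=\gamma+\langle\lambda,z\rangle,\ \ p-\ell q\in\mathcal M_r\}.$$
We call $\lambda$ the *slope* of $\ell$. The function $f_r$ takes values in $[-\infty,+\infty]$, and its convexity means convexity of its epigraph.

If $L$ is feasible for $\mathbf Q_{rx}$ and $\ell$ is affine, then
$$L(p-\ell q)=L(p)-\ell(x).\tag{3}$$
With $\overline{\mathcal M_r}$ denoting the closure of $\mathcal M_r$, this gives weak duality:
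$$p-\ell q\in\overline{\mathcal M_r}\quad\Longrightarrow\quad\ell\le f_r\ \text{ on }\mathbb R^n.\tag{4}$$

### 3.2. Convergence and duality

**Theorem 3.1.** *Let $\mathbf D$ and $f$ be as above, and let Assumption 2.1 hold.*

(a) *Each $f_r$ is convex. For every $x\in\mathbb R^n$, both $f_r(x)$ and $\sup\mathbf Q^*_{rx}$ increase to $\widehat f(x)$ as $r\to\infty$. For all large $r$, $f_r$ is bounded below on $\mathbb R^n$.*

(b) *Suppose that $\mathbf D$ has nonempty interior. If $x\in\operatorname{int}\mathbf K$ and $f_r(x)>-\infty$, then*
$$\max\mathbf Q^*_{rx}=\inf\mathbf Q_{rx}=f_r(x),$$
*and the slopes of the optimal solutions of $\mathbf Q_{rx}^*$ are exactly the elements of $\partial f_r(x)$.*

(c) *If only $\mathbf K$ is assumed to have nonempty interior, then (b) holds with $\overline{\mathcal M_r}$ in place of $\mathcal M_r$ in $\mathbf Q^*_{rx}$.*

**Proof.** (a) The constraints of $\mathbf Q_{rx}$ are jointly convex in $(L,x)$ and the objective is linear, so $f_r$ is convex. For $\xi\in\mathbf D$, the form $a\mapsto a(\xi)/q(\xi)$ is feasible for $\mathbf Q_{r\xi}$ and has value $f(\xi)$. Thus $f_r\le f$, and by convexity $f_r\le\widehat f$. Both optimal values are nondecreasing in $r$, because $\mathcal M_r\subset\mathcal M_{r+1}$.

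Let $\ell$ be affine with $\ell<f$ on $\mathbf D$. Then $p-\ell q>0$ on $\mathbf D$, so $p-\ell q\in\mathcal M_r$ for large $r$, by Proposition 2.4. By (4), there is therefore an order $r(\ell)$ such that
$$\ell(x)\le\sup\mathbf Q^*_{rx}\le f_r(x)\le\widehat f(x)\qquad\text{for all }x\in\mathbb R^n,\ r\ge r(\ell).\tag{5}$$
Convergence now follows from (2). A constant $\ell<\min_{\mathbf D}f$ gives the lower bound.

(c) The convex function $f_r$ is finite at $x$, an interior point of its domain. Hence it is proper and $\partial f_r(x)\neq\emptyset$ [14, Theorems 7.2 and 23.4]. Take any $\lambda\in\partial f_r(x)$, and put
$$\ell=f_r(x)+\langle\lambda,z-x\rangle,\qquad h=p-\ell q .$$
Since $\ell\le f_r$ on $\mathbb R^n$, identity (3) gives $L(h)\ge0$ for every $L\in\mathcal M_r^*$ with $L(q)=1$. By scaling, the same holds whenever $L(q)>0$.

Now let $L\in\mathcal M_r^*$ be arbitrary, and fix $s>|L(q)|$. For every $L'$ feasible for $\mathbf Q_{rx}$ we have $(L+sL')(q)>0$, and so
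$$L(h)\ge-sL'(h)=-s\big(L'(p)-f_r(x)\big).$$
Letting $L'(p)$ tend to $f_r(x)$ gives $L(h)\ge0$. By the bipolar theorem in $\mathcal P_{2r}$, $h\in\overline{\mathcal M_r}$. So $\ell$ is feasible with value $f_r(x)$, and it is optimal by (4).

Conversely, every optimal $\ell$ then satisfies $\ell(x)=f_r(x)$, and $\ell\le f_r$ by (4). So its slope lies in $\partial f_r(x)$.

(b) This follows from (c) and Lemma 2.5. □

**Corollary 3.2.** *Under Assumption 2.1, $f_r\to\widehat f$ uniformly on every compact set $C\subset\mathbf K$ such that $\widehat f|_C$ is continuous.*

**Proof.** Fix $\varepsilon>0$. As $\ell$ ranges over the affine functions in (2), the relatively open sets $\{x\in C:\ell(x)>\widehat f(x)-\varepsilon\}$ cover $C$. Apply (5) to a finite subcover. Then $\widehat f-\varepsilon<f_r\le\widehat f$ on $C$ for all large $r$. □

**Remark 3.3.** As in [8, Remark 3.4], Assumption 2.1 can be dropped if the list $g_1,\dots,g_m$ is replaced by the list of all products $\prod_{j\in J}g_j$, $J\subset\{1,\dots,m\}$. Then $\mathcal M$ is closed under products. The proof of Lemma 2.2 applies with $T=\mathcal M$ and with $\mathbf D$ in place of $\{u\ge0\}$, and nothing else changes.

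### 3.3. On the hypotheses of the duality statement

This subsection is not used in the proofs above. It shows why [8, Theorem 3.2(b)] had to be corrected. That statement assumes only $\operatorname{int}\mathbf K\ne\emptyset$. Its proof builds a strictly feasible point from a measure on a ball in $\mathbf K$, but such a ball need not lie in $\mathbf D$. In all three examples, $q=1$.

**Example 3.4** (no dual solution, at any order). Let $n=1$, $p=z^2-1$ and $g_1=-p^2$. Then $\mathbf D=\{-1,1\}$, $\mathbf K=[-1,1]$, and Assumption 2.1 holds with $u=g_1$. For $\varepsilon>0$,
$$p+\varepsilon=\frac{(p+2\varepsilon)^2+g_1}{4\varepsilon}.$$
Since $\widehat f(0)=0$, both programs have value $0$ at $x=0$ for every $r\ge2$.

An optimal $\ell$ would satisfy $\ell(0)=0$ and $\ell(\pm1)\le0$, hence $\ell=0$. Then $p=\sigma_0-\sigma_1p^2$ with $\sigma_0,\sigma_1\in\Sigma$. This is impossible, because $\sigma_0=p(1+\sigma_1p)$ would change sign at $z=1$.

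**Example 3.5** (a duality gap at infinitely many orders). This example combines a cubed constraint, as in Stengle [17], with a negated square, as in Schweighofer's example of a gap at the first order [15].

First consider $p=s(1-s)$ on $[0,1]=\{s^3\ge0,\ 1-s\ge0\}$. Assumption 2.1 holds, since $s^3+(1+s)^2(1-s)=1+s-s^2$. Let $v_r$ be the value of the $r$-th relaxation at $s=1/2$. By Theorem 3.1(a), $v_r\uparrow0$.

If $v_r=0$, Theorem 3.1(b) gives $p-\ell=\sigma_0+\sigma_1s^3+\sigma_2(1-s)$ with $\ell(1/2)=0$. As $\ell(0),\ell(1)\le0$, we get $\ell=0$. Then $\sigma_0(0)=\sigma_2(0)=0$, so $s^2$ divides $p$, which is false. Hence $v_r<0$ for all $r$, and $v_{r-1}<v_r$ for infinitely many $r$.

Now keep the same $p$, in two variables $(s,t)$, and take
$$g_1=s^3(1+t),\quad g_2=1-s,\quad g_3=-s^2t^2,\quad g_4=t-t^2,\quad g_5=-g_4 .$$
Then $\mathbf D=([0,1]\times\{0\})\cup\{(0,1)\}$, and $x=(1/4,1/2)$ is interior to the triangle $\mathbf K$. Assumption 2.1 holds because
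$$(\tfrac12-s^3t)^2+g_1+(1+s)^2g_2+s^4g_3+g_4=\tfrac54+s-s^2+t-t^2 .$$
We claim that, for $r\ge3$,
$$\sup\mathbf Q^*_{rx}\le v_{r-1}/2\qquad\text{and}\qquad f_r(x)\ge v_r/2 .$$
This gives a gap at infinitely many orders.

For the first inequality, let $p-\ell=\sum_j\sigma_jg_j$ with all terms of degree at most $2r$. Only $\sigma_0$ can contribute the monomial $s^{2r}$, so it does not contain it. Being a sum of squares, it then does not contain $s^{2r-1}t$ either. Comparing coefficients of $s^{2r-1}t$ shows that $\sigma_1$ does not contain $s^{2r-4}$. On setting $t=0$, the terms $j=3,4,5$ vanish and the terms $j=0,1$ have degree at most $2r-2$. Hence so does the term $j=2$, and we obtain a univariate certificate of order $r-1$. Thus $\ell(1/2,0)\le v_{r-1}$. Also $\ell(0,1)\le p(0)=0$, and so $\ell(x)\le v_{r-1}/2$.

For the second, let $L$ be feasible for $\mathbf Q_{rx}$. The constraints $g_4,g_5$ give $L(t^2)=L(t)=1/2$. The constraint $g_3$ gives $L((sta)^2)=0$ for $a\in\mathcal P_{r-2}$, so $L$ vanishes on $st\,\mathcal P_{2r-2}$ by the Cauchy–Schwarz inequality. Define $\Lambda(a)=2L(a)-a(0)$ for $a\in\mathbb R[s]$ of degree at most $2r$. Whenever the argument of $\Lambda$ has degree at most $2r$, expansion gives
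$$\Lambda(a^2s^3)=2L(a^2g_1)\ge0,\qquad \Lambda(a^2g)=2L\big((a-a(0)t)^2g\big)\ge0\quad\text{for }g\in\{1,\,1-s\}.$$
Moreover $\Lambda(1)=1$ and $\Lambda(s)=1/2$. So $\Lambda$ is feasible for the univariate relaxation, and $2L(p)=\Lambda(p)\ge v_r$.

**Example 3.6** (the value $-\infty$). Let $p=st$ on $[0,1]^2=\{s-s^2\ge0,\ t\ge0,\ 1-t\ge0\}$. Assumption 2.1 holds because $t-t^2=(1-t)^2t+t^2(1-t)$. For $r=1$ and $x\in[0,1]^2$, the covariance matrix of $(s,t)$ under $L$ can be any positive semidefinite matrix whose first diagonal entry is at most $x_1-x_1^2$. Hence $f_1(x)=-\infty$ if $0<x_1<1$, while $f_1(0,x_2)=0$.

So the condition $f_r(x)>-\infty$ cannot be omitted from Theorem 3.1(b). The example also shows that the lower semicontinuity of $f_r$ asserted in [8, Corollary 3.3] can fail. We neither use nor claim that property.

## 4. The convex hull of $\mathbf D$

The outer approximations of [8, §4] are a special case. Put
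$$\mathbf K_r=\{(L(z_1),\dots,L(z_n)):\ L\in\mathcal M_r^*,\ L(1)=1\}.$$

**Corollary 4.1.** *Let Assumption 2.1 hold, or define $\mathcal M_r$ with the products of Remark 3.3. Then the convex sets $\mathbf K_r$ decrease, and their intersection is $\mathbf K$.*

**Proof.** Take $p=q=1$. Then $f_r$ equals $1$ on $\mathbf K_r$ and $+\infty$ elsewhere, while $\widehat f$ equals $1$ on $\mathbf K$ and $+\infty$ elsewhere. Apply Theorem 3.1(a). □
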